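# On the Smallest Familywise Error Rate of the Benjamini–Hochberg Procedure under Correlated Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positively equicorrelated normal statistics, the familywise error rate (FWER) of the Bonferroni, Holm, Hochberg and Hommel procedures vanishes as the number $n$ of hypotheses grows. That of the Benjamini–Hochberg (BH) procedure has a positive limit. Recent work on general correlation matrices has studied how large the error rate of BH can be. We determine how small it can be. Under the global null, the infimum of its FWER at level $\alpha$ over all correlation matrices is asymptotic to
$$\frac{e\log\{1/(1-\alpha)\}}{\log n},$$
for one-sided as well as two-sided tests. This is also the smallest size of the Simes test. The infimum is approached by about $n^{1/e}$ independent one-factor blocks with an explicit distribution of loadings. We give a finite-sample lower bound of the same order that depends on the correlations only through the expected maximum of the statistics. We also show that the FWER stays bounded away from zero whenever the root mean square correlation does. The lower bounds extend to every configuration with a positive proportion of true nulls.

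## 1 Introduction

Test statistics in genomics, imaging and spatial epidemiology are usually correlated, and their correlation matrix is rarely known. The procedure of Benjamini and Hochberg [1] is nevertheless applied to them with the cutoffs designed for independence. Two questions follow: how far above its nominal level can the error rate lie, and how far below?

The first question has a large literature. Under the global null, the FWER of BH equals its false discovery rate (FDR) and the size of the Simes test [17]. Sarkar [16] and Benjamini and Yekutieli [2] proved control under positive dependence. For general normal correlations, Dobriban [8] showed that the FDR of two-sided tests can exceed its nominal level, and Lei [12] showed that the inflation factor is unbounded. Zhang [19] and Lyu and Wang [13] obtained further results on the largest error rate. Wei [18] bounded the size of the Simes test by $e\alpha$ for two-sided tests and by $2e\alpha$ for one-sided tests, uniformly in the dimension and the correlations.

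The second question has been studied for particular structures. Clarke and Hall [4] showed that short-range dependence among light-tailed statistics has little asymptotic effect. Finner, Dickhaus and Roters [11] computed the limiting FDR under equicorrelation. Dey and Bhandari [7] proved that the Bonferroni FWER vanishes when the correlations are bounded below by a positive number. Dey [6] extended this to step-down procedures and, under equicorrelation, to the procedures of Hochberg and Hommel. BH was the only procedure in that study with a positive limit, and its behavior under general correlation was posed there as an open problem. The difficulty is that its rejection event involves all the order statistics, so Slepian's inequality does not apply. We know of no earlier lower bound, valid for every correlation matrix, that improves on the trivial order $1/n$.

This paper answers the second question under the global null. For every $\alpha\in(0,1)$,
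$$\lim_{n\to\infty}\,(\log n)\inf_{\Sigma_n}FWER_{BH}(n,\alpha,\Sigma_n)=e\log\frac1{1-\alpha}.$$
Thus the FWER of BH can vanish, even with nonnegative correlations, but at most logarithmically fast. It can vanish only if the root mean square correlation tends to zero. In particular, it stays positive under the condition for which [6] proves a zero limit for step-down procedures.

The proofs use the normalized exponential sum of the statistics. This is the partition function of spin glass theory [5], where differentiation by Gaussian integration by parts is a standard device [14]. Replacing the Simes acceptance region by a convex set is also central to Wei's upper bound [18], although the sets and the direction of comparison differ. The use of Ehrhard's inequality to control convex functions appears in Paouris and Valettas [15].

Section 2 sets up the framework and collects the Gaussian inequalities we need. Section 3 gives finite-sample lower bounds. Section 4 establishes the exact limit. Section 5 treats two-sided tests, false nulls and other procedures, and Section 6 discusses what remains open.

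## 2 Preliminaries

### 2.1 Testing Framework

Let $(X_1,\dots,X_n)$ be jointly normal with means $\mu_i$, unit variances and correlation matrix $\Sigma_n=(\rho_{ij})$. The correlations may have either sign, and $\Sigma_n$ may be singular. We test
$$H_{0i}:\mu_i=0\quad\text{against}\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n,$$
with the $p$-values $P_i=\bar\Phi(X_i)$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The probability that a procedure $T$ at level $\alpha$ rejects a true null is denoted by $FWER_T(n,\alpha,\Sigma_n)$.

Until Section 5.2 we work under the global null. The level $\alpha\in(0,1)$ is fixed, and we write
$$x=\frac1\alpha,\qquad \lambda_\alpha=\log\frac1{1-\alpha}=\log\frac x{x-1},\qquad m(\Sigma_n)=\mathbb E\max_iX_i .$$
Recall that $0\le m(\Sigma_n)\le\sqrt{2\log n}$. The notation $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$.

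### 2.2 The Benjamini–Hochberg Procedure

Let $P_{(1)}\le\dots\le P_{(n)}$ be the ordered $p$-values. BH finds the largest $k$ with $P_{(k)}\le k\alpha/n$ and rejects the hypotheses with $P_i\le k\alpha/n$. If no such $k$ exists, it rejects nothing. The following result is known; see [6], and [11] for a more general treatment. We quote it only for comparison.

**Theorem 2.1.** *If $\rho_{ij}=\rho\in(0,1)$ for all $i\ne j$, then*
$$\lim_{n\to\infty}FWER_{BH}(n,\alpha,\Sigma_n)=\bar\Phi\left(\inf_{0<t<1}\frac{\Phi^{-1}(1-t\alpha)-\sqrt{1-\rho}\,\Phi^{-1}(1-t)}{\sqrt\rho}\right)>0 .$$

Without joint normality, the trivial bound $FWER_{BH}\ge\mathbb P(P_1\le\alpha/n)=\alpha/n$ is sharp.

**Example 1.** Let $n\ge\alpha/(1-\alpha)$, let $q=\alpha/n$, and let $U$ be uniform on $(0,1)$. With probability $q$, set every $P_i$ equal to $qU$. Otherwise, let the $P_i$ be a uniformly random permutation of the numbers $q+(1-q)(k-1+U)/n$, $1\le k\le n$. Each $P_i$ is uniform, and BH rejects only in the first case.

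### 2.3 Some Gaussian Inequalities

Let $g$ be a standard normal vector in $\mathbb R^d$, with law $\gamma$. The first result is due to Ehrhard [10].

**Theorem 2.2.** *If $K_t=\{g:(g,t)\in\mathcal K\}$ for a closed convex set $\mathcal K\subset\mathbb R^d\times\mathbb R$, then $t\mapsto\Phi^{-1}(\gamma(K_t))$ is concave on the interval where $\gamma(K_t)>0$.*

The second comprises the Gaussian isoperimetric and concentration inequalities; see [3].

**Theorem 2.3.** *Let $t>0$. If $K$ is closed and $\gamma(K)=\Phi(r)$, then $\mathbb P(\operatorname{dist}(g,K)>t)\le\bar\Phi(r+t)$. Also, $\mathbb P(\max_iX_i>m(\Sigma_n)+t)\le e^{-t^2/2}$.*

Let $\mathcal Lf=\Delta f-\langle g,\nabla f\rangle$. Integration by parts gives
$$\mathbb E[h\,\mathcal Lf]=-\mathbb E\langle\nabla h,\nabla f\rangle. \tag{2.1}$$
This holds when $f$ is smooth, $h$ is locally Lipschitz, and the functions and derivatives involved grow at most exponentially. These conditions are met in every application below. We also use the elementary limit
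$$\bar\Phi(r+s/r)/\bar\Phi(r)\to e^{-s}\quad(r\to\infty),\qquad\text{locally uniformly in }s. \tag{2.2}$$

**Lemma 2.1.** *Consider a sequence of closed convex sets $K$, in arbitrary dimensions, with $0<p=\gamma(K^c)\to0$.*

*(a) For fixed $t>0$, $\mathbb P(\operatorname{dist}(g,K)>t)=o(p)$.*

*(b) If the functions $f\ge0$ are convex and $f\le x$ on $K$, then $f-\mathbb E[f;K]\to0$ in probability.*

**Proof of Lemma 2.1.** Put $r=\Phi^{-1}(1-p)$, so that $r\to\infty$. Part (a) follows from Theorem 2.3.

For (b), fix $\varepsilon\in(0,1)$ and let $y$ be the smallest number with $\mathbb P(f\le y)\ge\varepsilon$. Eventually $0\le y\le x$. Theorem 2.2, applied to the sublevel sets of $f$, gives
$$\Phi^{-1}\big(\mathbb P(f\le(1-\varepsilon)y+\varepsilon x)\big)\ge(1-\varepsilon)\Phi^{-1}(\varepsilon)+\varepsilon r\to\infty .$$
So $f\in[y,y+\varepsilon x]$ with probability at least $1-\varepsilon-o(1)$. Since $0\le f\le x$ on $K$, we also have $|\mathbb E[f;K]-y|\le2\varepsilon x+o(1)$. Let $\varepsilon\to0$. ∎

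## 3 Lower Bounds on the FWER for Arbitrary Correlations

Our first bound holds in every dimension.

**Theorem 3.1.** *For every $n$ and every correlation matrix $\Sigma_n$,*
$$FWER_{BH}(n,\alpha,\Sigma_n)\ge\frac{\alpha}{\big(m(\Sigma_n)+\sqrt{8\log(36/\alpha)}\big)^2}.$$

The second involves the mean square correlation, whose role in large-scale testing was emphasized by Efron [9].

**Theorem 3.2.** *For every $\delta>0$ there is $c(\alpha,\delta)>0$ such that*
$$FWER_{BH}(n,\alpha,\Sigma_n)\ge c(\alpha,\delta)\quad\text{whenever}\quad n^{-2}\sum_{i,j}\rho_{ij}^2\ge\delta.$$
*In particular, the FWER is bounded away from zero if $\liminf\rho_{ij}>0$.*

Write $X_i=\langle a_i,g\rangle$ with unit vectors $a_i$. For $\beta\ge0$, define
$$w_i(\beta)=e^{\beta X_i-\beta^2/2},\qquad W_\beta=\frac1n\sum_{i=1}^nw_i(\beta),$$
and put
$$K=\{g:W_\beta\le x\text{ for all }\beta\ge0\},\qquad p=\gamma(K^c).$$
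The set $K$ is closed and convex, and $p>0$ because $W_1$ is unbounded. Direct calculation gives
$$\mathbb Ew_i(\beta)=1,\qquad \mathcal Lw_i(\beta)=-\beta\,\partial_\beta w_i(\beta),\qquad\|\nabla w_i(\beta)\|=\beta w_i(\beta). \tag{3.1}$$

**Lemma 3.1.** $FWER_{BH}(n,\alpha,\Sigma_n)\ge p$.

**Proof of Lemma 3.1.** Suppose that BH rejects nothing. If exactly $k\ge1$ of the $p$-values are at most $t$, then $t\ge P_{(k)}>k\alpha/n$. Hence $\#\{i:P_i\le t\}\le nxt$ for all $t\ge0$. Integrating over level sets, we obtain
$$\frac1n\sum_if(P_i)\le x\int_0^1f(t)\,dt \tag{3.2}$$
for every nonincreasing $f\ge0$. Choosing $f$ with $f(P_i)=w_i(\beta)$ gives $W_\beta\le x$. Thus $g\in K$. ∎

Let $\psi(w)=w$ for $w\le x$, and $\psi(w)=x+x\log(w/x)$ for $w>x$. Put $G(\beta)=\mathbb E\psi(W_\beta)$. The next lemma says that $G$ must fall from one to zero, at a speed limited by $p$.

**Lemma 3.2.** *Let $u\ge m(\Sigma_n)$. For $\beta,t>0$:*

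*(a) $G(0)=1$ and $0\le-G'(\beta)\le xp\beta$;*

*(b) $0\le G(\beta)-\mathbb E[W_\beta;K]\le2\sqrt{xp}$;*

*(c) $G(u+2t)\le3\sqrt x\,e^{-t^2/4}$.*

**Proof of Lemma 3.2.** By (3.1) and (2.1),
$$-G'(\beta)=\frac1\beta\,\mathbb E[\psi'(W_\beta)\mathcal LW_\beta]=\frac x\beta\,\mathbb E\left[\frac{\|\nabla W_\beta\|^2}{W_\beta^2};\,W_\beta>x\right].$$
Since $\|\nabla W_\beta\|\le\beta W_\beta$, this proves (a).

We have $\psi(w)\le2\sqrt{xw}$. The Cauchy–Schwarz inequality therefore gives $\mathbb E[\psi(W_\beta);A]\le2\sqrt{x\mathbb P(A)}$ for every event $A$. Taking $A=K^c$ proves (b).

For (c), take $A=\{\max_iX_i>u+t\}$ and $\beta=u+2t$. Theorem 2.3 gives $\mathbb P(A)\le e^{-t^2/2}$. Moreover,
$$\mathbb E[\psi(W_\beta);A^c]\le\frac1n\sum_i\mathbb E[w_i(\beta);X_i\le u+t]=\bar\Phi(t)\le e^{-t^2/2}.$$
Adding the contributions of $A$ and $A^c$ proves (c). ∎

**Proof of Theorem 3.1.** Take $u=m(\Sigma_n)$ and $t^2=2\log(36x)$. Part (c) of Lemma 3.2 gives $G(u+2t)\le1/2$. Part (a) then gives $1/2\le xp(u+2t)^2/2$. Apply Lemma 3.1. ∎

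**Proof of Theorem 3.2.** If the statement fails, there is a sequence of matrices satisfying the hypothesis along which $p\to0$. Lemma 2.1(b) and the bound $\mathbb EW_1^4\le e^6$ then give $\operatorname{Var}(W_1)\to0$. However, $e^\rho-1\ge\rho+\rho^2/e$ on $[-1,1]$, and $\sum_{i,j}\rho_{ij}\ge0$. Hence
$$\operatorname{Var}(W_1)=n^{-2}\sum_{i,j}(e^{\rho_{ij}}-1)\ge\delta/e,$$
a contradiction. ∎

## 4 Limiting FWER under the Most Conservative Correlations

We now state the main result.

**Theorem 4.1.** *For every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}\,(\log n)\inf_{\Sigma_n}FWER_{BH}(n,\alpha,\Sigma_n)=e\lambda_\alpha ,$$
*where the infimum is over all $n\times n$ correlation matrices. The limit is unchanged if the infimum is restricted to positive definite matrices with nonnegative entries.*

It follows from a dimension-free lower bound and a matching construction.

**Theorem 4.2.** *Let $u_n\ge m(\Sigma_n)$ and $u_n\to\infty$. Then*
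$$\liminf_{n\to\infty}\,u_n^2\,FWER_{BH}(n,\alpha,\Sigma_n)\ge2e\lambda_\alpha .$$

**Theorem 4.3.** *Let $e^{-1/2}<c_-<c_+<1$. There are correlation matrices $\Sigma_n$, each consisting of at most $\lceil n^{1/e}\rceil$ independent one-factor blocks with loadings in $[c_-,c_+]$, such that*
$$\limsup_{n\to\infty}\,(\log n)\,FWER_{BH}(n,\alpha,\Sigma_n)\le\frac{e\lambda_\alpha}{2\log(c_+/c_-)}.$$

**Proof of Theorem 4.1.** Take $u_n=\sqrt{2\log n}$ in Theorem 4.2. In Theorem 4.3, let $c_-\downarrow e^{-1/2}$ and $c_+\uparrow1$. The matrices there have nonnegative entries and smallest eigenvalue at least $1-c_+^2$. ∎

### 4.1 The Sharp Lower Bound

Lemma 3.2 alone gives the constant $2\alpha$ in Theorem 4.2. Two further effects account for the difference. First, $W_\beta$ contains an almost constant part, which shortens the distance to the threshold $x$. This turns $\alpha$ into $\lambda_\alpha$. Second, if the remaining parts are large together for several values of $\beta$, their logarithms must have nearly the same gradient. That gradient is then limited by the smallest of these values of $\beta$, which produces the factor $e$.

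**Proof of Theorem 4.2.** We suppress the index $n$. By Lemma 3.1, it suffices to show that $\ell\ge2e\lambda_\alpha$ whenever $u^2p\to\ell<\infty$ along a subsequence. Along such a subsequence $p\to0$ and $r=\Phi^{-1}(1-p)\to\infty$. The proof has six steps.

**Step 1. A critical value of $\beta$ for each statistic.** Let
$$\theta_i(\beta)=\mathbb E[w_i(\beta);K]=\mathbb P(g+\beta a_i\in K).$$
This function is positive and continuous, and $\theta_i(0)=\Phi(r)$. It tends to zero as $\beta\to\infty$, because $X_i$ is bounded above on $K$. Choose $\beta_i>0$ with $\theta_i(\beta_i)=1/2$, and put $s_i=\log(\beta_i/u)$.

By Theorem 2.2, $\Phi^{-1}(\theta_i(\beta))$ is concave. It is therefore at least $r(1-\beta/\beta_i)$ for $\beta\le\beta_i$, and at most this quantity for $\beta\ge\beta_i$. Thus
$$\big|\theta_i(ue^s)-\mathbf 1\{s<s_i\}\big|\le\bar\Phi\big(r|1-e^{s-s_i}|\big).$$
Consequently, for every bounded interval $I$,
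$$\max_i\int_I\big|\theta_i(ue^s)-\mathbf 1\{s<s_i\}\big|\,ds\to0. \tag{4.1}$$

Let $\nu_n$ be the empirical distribution of $s_1,\dots,s_n$. By (4.1) and Lemma 3.2(b), $\nu_n((s,\infty))-G(ue^s)\to0$ in $L^1$ on bounded intervals. By Lemma 3.2(a),
$$0\le G(ue^s)-G(ue^{s'})\le\tfrac12xpu^2(e^{2s'}-e^{2s}),\qquad-\infty\le s<s'.$$
Along a further subsequence, $G(ue^s)$ therefore converges to a continuous nonincreasing function $b(s)$ with $b(-\infty)=1$. Lemma 3.2(c) gives $b(s)=0$ for $s>0$. It follows that $\nu_n$ converges weakly to an atomless probability measure $\nu$ on $(-\infty,0]$, with $\nu((s,\infty))=b(s)$.

**Step 2. A decomposition.** Fix $\delta,\varepsilon\in(0,1)$ and an integer $k\ge0$. Below, $C$ denotes constants that depend only on $\alpha,\ell,\delta,\varepsilon,k$. All other parameters are also held fixed as $n\to\infty$, but $C$ does not depend on them.

For $0\le j\le k$, let
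$$\zeta_j(s)=\delta^{-1}\big(1-|s+j\delta|/\delta\big)^+,\qquad I_j=\{i:s_i\le(2-j)\delta\},$$
and define
$$V_j=\frac1n\sum_{i\in I_j}\int w_i(ue^s)\zeta_j(s)\,ds,\qquad B_j=\frac1n\sum_{i\notin I_j}\int w_i(ue^s)\zeta_j(s)\,ds .$$
Since $\int\zeta_j=1$, we have $V_j+B_j\le x$ on $K$. Put $J_j=\int\zeta_j\,d\nu$ and $b_j=b((2-j)\delta)$.

From now on we retain only the indices $j$ with $J_j>0$, and take $k$ large enough that there is at least one. For these indices $V_j>0$ when $n$ is large, and $\xi_j=\nabla\log V_j$ satisfies
$$\|\xi_j\|\le ue^{(1-j)\delta}\le3u. \tag{4.2}$$

By (3.1), $\mathcal Lw_i(ue^s)=-\partial_sw_i(ue^s)$. Hence $\mathcal LV_j$ and $\mathcal LB_j$ are obtained from $V_j$ and $B_j$ by replacing $\zeta_j$ with $\zeta_j'$. Together with (4.1), this gives
$$\mathbb E|\mathcal LV_j|\le2/\delta,\qquad\mathbb E[\mathcal LV_j;K]\to J_j,\qquad\mathbb E[\mathcal LB_j;K]\to0,\qquad\mathbb E[B_j;K]\to b_j. \tag{4.3}$$

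*Claim.* Let $(F,J)$ be $(V_j,J_j)$ or $(B_j,0)$. Suppose that the random variables $h$ are uniformly bounded, vanish on $\{F>\Lambda\}$ for some fixed $\Lambda$, and converge in probability to a constant $c$. Then $\mathbb E[h\mathcal LF]\to cJ$.

To see this, note that $h-c\mathbf 1_K$ is bounded, vanishes when $F>\max(\Lambda,x)$, and tends to zero in probability. For any $R>0$,
$$|\mathcal LF|\le RF+\int W_{ue^s}\big(|\zeta_j'(s)|-R\zeta_j(s)\big)^+ds .$$
The first term contributes $o(1)$ to $\mathbb E|(h-c\mathbf 1_K)\mathcal LF|$. The second has mean $\int(|\zeta_j'|-R\zeta_j)^+$, which tends to zero as $R\to\infty$. The claim now follows from (4.3).

We apply the claim three times, each time with (2.1).

First, let $a\ge x$ and $L>0$, and take $h=\min\{1,(1-L^{-1}\log(V_j/a))^+\}$. Since $h=1$ on $K$, we obtain
$$\mathbb E\big[V_j\|\xi_j\|^2;\,a<V_j<ae^L\big]\to LJ_j. \tag{4.4}$$

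Second, Lemma 2.1(b) and (4.3) give $B_j\to b_j$ in probability. Taking $h=(2x-B_j)^+$ gives $\mathbb E[\|\nabla B_j\|^2;B_j<2x]\to0$, so $\|\nabla B_j\|\to0$ in probability. Define
$$\widetilde B_j(g)=\inf_{g'}\{B_j(g')+\|g-g'\|\}.$$
This function is convex, is $1$-Lipschitz and is at most $B_j$. By convexity of $B_j$, it equals $B_j$ wherever $\|\nabla B_j\|\le1$. Hence $\widetilde B_j\to b_j$ in probability.

Third, let $\Omega=\{\widetilde B_l\ge b_l-\varepsilon\text{ for all }l\}$. We show that, for every fixed $\Lambda$,
$$\mathbb E\big[\|\nabla V_j\|^2;\,V_j<\Lambda,\ \Omega^c\big]\to0. \tag{4.5}$$
Fix $l$. Let $\chi$ be a Lipschitz function of $\widetilde B_l$ with values in $[0,1]$, equal to one when $\widetilde B_l\le b_l-\varepsilon$ and to zero when $\widetilde B_l\ge b_l-\varepsilon/2$. Then $\chi\to0$ in probability and $\mathbb E\|\nabla\chi\|^2\to0$. Put $T=\mathbb E[\chi^2\|\nabla V_j\|^2;V_j<\Lambda]$. Taking $h=\chi^2(\Lambda-V_j)^+$ gives
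$$T\le o(1)+2\Lambda\big(T\,\mathbb E\|\nabla\chi\|^2\big)^{1/2}.$$
So $T\to0$, and summing over $l$ proves (4.5).

**Step 3. A tail bound.** We show that, for all sufficiently large $\Lambda$,
$$\limsup_n\ p^{-1}\,\mathbb P\Big(\sum_jV_j>\Lambda\Big)\le C/\Lambda. \tag{4.6}$$

Let $S=(3u)^{-1}\int_0^{3u}W_\beta\,d\beta$. Then $\sum_jV_j\le CS$, and (3.1) gives $\mathcal LS=S-W_{3u}\le S$. The function $F=\log(S/x)$ is convex by Hölder's inequality. It is nonpositive on $K$ and satisfies $\mathcal LF\le1-\|\nabla F\|^2$.

Fix $y\ge1$ and $R>0$. Put $\omega=\|\nabla F\|^2/(R+\|\nabla F\|^2)$ and
$$\eta(f)=\begin{cases}0,&f\le0,\\ fe^f,&0\le f\le1,\\ e^{\min(f,y)},&f\ge1.\end{cases}$$
Apply (2.1) with $h=\eta(F)/(R+\|\nabla F\|^2)$. Since the Hessian of $F$ is positive semidefinite,
$$-\mathbb E[\eta'(F)\omega]\le\mathbb E[h\mathcal LF]\le R^{-1}\mathbb E\eta(F)-\mathbb E[\eta(F)\omega].$$
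Now $\eta-\eta'$ is at least $-e$ on $(0,1)$, is zero on $(1,y)$, and equals $e^y$ on $(y,\infty)$. As $\mathbb P(F>0)\le p$, we get
$$\mathbb E[\omega;F>y]\le(e^{1-y}+R^{-1})\,p .$$

If $F>y$ and $\omega<1/2$, then $\|\nabla F\|<\sqrt R$, and convexity gives $\operatorname{dist}(g,K)>R^{-1/2}$. This has probability $o(p)$ by Lemma 2.1(a). Letting $n\to\infty$ and then $R\to\infty$, we find
$$\limsup_n\ p^{-1}\mathbb P(F>y)\le2e^{1-y},$$
which proves (4.6).

**Step 4. Removing the constant from the tail bound.** Let
$$K_t=\{g:\widetilde B_j+e^{-t}V_j\le x+2\varepsilon\text{ for all }j\}.$$
The function $e^{-t}V_j(g)$ is jointly convex in $(g,t)$, so Theorem 2.2 applies to these sets.

Since $K\subset K_0$, we have $\gamma(K_0^c)\le p$. Also, $\widetilde B_j\le x+\operatorname{dist}(g,K)$. For every sufficiently large fixed $t'$, Lemma 2.1(a) and (4.6) therefore give, eventually,
$$\gamma(K_{t'}^c)\le\mathbb P(\operatorname{dist}(g,K)>\varepsilon)+\mathbb P\Big(\sum_jV_j>\varepsilon e^{t'}\Big)\le Ce^{-t'}p .$$
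By concavity and (2.2), for $0\le t\le t'$,
$$\Phi^{-1}(\gamma(K_t))\ge r+\frac t{t'}\cdot\frac{t'-\log C+o(1)}r .$$
Hence $\limsup_np^{-1}\gamma(K_t^c)\le C^{t/t'}e^{-t}$. Letting $t'\to\infty$ improves the right side to $e^{-t}$.

Define
$$d_j=x+3\varepsilon-b_j\in[x-1,x+3],\qquad Y_j=V_j/d_j,\qquad M=\max_jY_j .$$
On $\Omega$, the inequality $M>e^t$ implies $g\notin K_t$. Thus
$$\mathbb E[M;\,1<M\le e^L,\ \Omega]\le\gamma(K_0^c)+\int_0^Le^t\gamma(K_t^c)\,dt .$$
Since $\gamma(K_t^c)\le p$ for $t\ge0$, the reverse Fatou lemma yields
$$\limsup_n\ u^2\,\mathbb E[M;\,1<M\le e^L,\ \Omega]\le(1+L)\ell. \tag{4.7}$$

**Step 5. The gradients nearly agree.** For $j\ne l$, put
$$Z=V_j+V_l,\qquad H=\frac{V_jV_l}{Z},\qquad Q_{jl}=\frac{V_j^2V_l^2}{Z^3}\,\|\xi_j-\xi_l\|^2 .$$
The chain rule gives
$$\mathcal LH=(V_l/Z)^2\mathcal LV_j+(V_j/Z)^2\mathcal LV_l-2Q_{jl}.$$
By (4.2), both $\|\nabla H\|$ and $\|\nabla Z\|$ are at most $3uZ$. Apply (2.1) with $h=\min\{1,(2-Z/\Lambda)^+\}$ and use (4.3). This gives
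$$2\,\mathbb E[Q_{jl};Z\le\Lambda]\le4/\delta+36u^2\Lambda\,\mathbb P(Z>\Lambda).$$
By (4.6), for all sufficiently large $\Lambda$,
$$\limsup_n\ \mathbb E[Q_{jl};\,V_j+V_l\le\Lambda]\le C. \tag{4.8}$$
This bound does not grow with $\Lambda$, whereas the right sides of (4.4) and (4.7) grow linearly in $L$.

**Step 6. Conclusion.** At a given point $g$, let $\mathcal J=\{j:Y_j\ge\varepsilon M\}$ and $l=\max\mathcal J$. For $j\in\mathcal J$,
$$\|\xi_j\|^2\le(1+\varepsilon)\|\xi_l\|^2+(1+\varepsilon^{-1})\|\xi_j-\xi_l\|^2 .$$
The set $\mathcal J$ has at most $l+1$ elements, and $\sup_{s>0}se^{-2s}=1/(2e)$. Hence, by (4.2),
$$\sum_{j\in\mathcal J}\delta Y_j\|\xi_l\|^2\le(l+1)\delta e^{2(1-l)\delta}u^2M\le\frac{e^{4\delta}}{2e}\,u^2M .$$
For $j\in\mathcal J\setminus\{l\}$, the ratio $V_j/V_l$ lies between $1/C$ and $C$, so $Y_j\|\xi_j-\xi_l\|^2\le CQ_{jl}$. For $j\notin\mathcal J$, we have $Y_j\|\xi_j\|^2\le9\varepsilon u^2M$. Altogether, at every point,
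$$\sum_j\delta Y_j\|\xi_j\|^2\le c_*u^2M+C\sum_{j\ne j'}Q_{jj'},\qquad c_*=\frac{(1+\varepsilon)e^{4\delta}}{2e}+9(k+1)\varepsilon. \tag{4.9}$$

Take $L$ large and integrate (4.9) over $E=\Omega\cap\{1<M\le e^L\}$. By (4.7) and (4.8), the upper limit of the right side is at most $c_*(1+L)\ell+C$.

For the left side, use (4.4) with $a=x+3$. On the event $\{a<V_j<ae^L\}$ we have $M>1$, so this event is covered by $E$, $\Omega^c$ and $\{M>e^L\}$. Its intersection with $\Omega^c$ contributes $o(1)$ to (4.4), by (4.5). Its intersection with $\{M>e^L\}$ contributes at most $9u^2ae^L\,\mathbb P(M>e^L)$, whose upper limit is at most $C$ by (4.6). Therefore
$$L\sum_j\frac{\delta J_j}{d_j}\le c_*(1+L)\ell+C .$$

Divide by $L$. Let $L\to\infty$, then $\varepsilon\to0$, and then $k\to\infty$. We obtain
$$\sum_{j\ge0}\frac{\delta J_j}{x-b_j}\le\frac{e^{4\delta}\ell}{2e}.$$
Now $\sum_{j\ge0}\delta\zeta_j=1$ on $(-\infty,0]$, and $b_j\ge b(s+3\delta)$ on the support of $\zeta_j$. The left side is thus at least $\int\{x-b(s+3\delta)\}^{-1}\nu(ds)$. Finally, let $\delta\to0$. Since $\nu$ is atomless, $b(s)$ is uniform on $(0,1)$ under $\nu$, and so
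$$\frac\ell{2e}\ge\int_0^1\frac{dy}{x-y}=\lambda_\alpha .\qquad∎$$

### 4.2 An Extremal Block Model

In the model below, a rejection essentially requires one block factor to be unusually large. The loadings are chosen so that such a factor brings the empirical distribution of the $p$-values to the BH boundary over a whole range of thresholds at once.

**Proof of Theorem 4.3.** Put $\kappa=\lambda_\alpha/\log(c_+/c_-)$. Let $\Pi$ be the distribution function, supported on $[c_-,c_+]$, given there by
$$\Pi(c)=x\{1-(c_-/c)^\kappa\}.$$
The choice of $\kappa$ ensures that $\Pi(c_+)=1$. On its support, the density $\pi$ satisfies
$$c\,\pi(c)=\kappa\{x-\Pi(c)\}. \tag{4.10}$$

Let $N=\lceil n^{1/e}\rceil$, $v=\sqrt{2\log N}$ and $\sigma(c)=\sqrt{1-c^2}$. Define
$$X_i=c_iU_{j(i)}+\sigma(c_i)Z_i ,$$
where $U_1,\dots,U_N,Z_1,\dots,Z_n$ are standard normal, $c_i\sim\Pi$, the labels $j(i)$ are uniform on $\{1,\dots,N\}$, and all these variables are independent. Given the loadings and labels, $X$ is normal with a correlation matrix of the stated form. Some realization of the loadings and labels has a rejection probability no larger than the average. Since $v^2\sim(2/e)\log n$, it suffices to prove that
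$$\mathbb P(\text{BH rejects})\le\{\kappa+o(1)\}/v^2. \tag{4.11}$$

**Step 1. The conditional density.** Let $f_z$ be the density of $cz+\sigma(c)Z$, where $c\sim\Pi$ and $Z\sim N(0,1)$ are independent. Given $U=(U_1,\dots,U_N)$, the $X_i$ are independent and identically distributed. By the symmetry of the bivariate normal density, their density is $\phi(z)D(z)$, where
$$D(z)=\sum_{j=1}^NA(U_j)\,vf_z(U_j),\qquad A(y)=\frac1{Nv\phi(y)} .$$
For fixed $a>0$, let $y_a>0$ solve $A(y_a)=a$. Mills' ratio gives
$$y_a=v+o(1),\qquad N\bar\Phi(y_a)\sim\frac1{av^2}. \tag{4.12}$$

Let $z_1=\min\{0,\Phi^{-1}(1-\alpha)\}$, define $z_2$ by $\bar\Phi(z_2)=(\log n)/n$, and put $I=[z_1,z_2]$. Note that $z_2/v\to\sqrt e$. Let $h(z)=\Pi(v/z)$ for $z>0$, and $h(z)=1$ for $z\le0$. Uniformly for $z\in I$ and $|y-v|\le1$,
$$\int_{-\infty}^yf_z\le h(z)+o(1),\qquad vf_z(y)\le\kappa\{x-h(z)\}+o(1). \tag{4.13}$$
Indeed, for $z\le v$ we have $h(z)=1$ and $vf_z(y)=o(1)$, because $c_+<1$. For $z>v$, it is enough to consider subsequences along which $v/z$ converges. The first bound then follows from the continuity of $\Pi$. For the second, substitute $c=(y-w)/z$ to get
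$$vf_z(y)=\frac vz\int\frac{\pi(c)}{\sigma(c)}\,\phi\Big(\frac w{\sigma(c)}\Big)\,dw .$$
For fixed $w$ we have $c-v/z\to0$. The integrand is dominated by a constant multiple of $\phi(w)$, so (4.10) and the reverse Fatou lemma give the bound.

There is also a constant $C_0$ such that
$$vf_z(y)\le C_0\qquad\text{for all }z\text{ and all }|y|\ge v/2. \tag{4.14}$$
If $|z|\le v/4$, this follows from the decay of the normal density. Otherwise it follows because $cz$ has density $O(1/v)$.

**Step 2. The ordinary factors.** Fix $\theta\in(0,1)$, and put $\varepsilon=\theta(x-1)/4$ and $\eta=\varepsilon/(4C_0)$. Call $U_j$ *ordinary* if $|U_j|\le y_\eta$, and *exceptional* otherwise. Let $D_0(z)$ be the contribution of the ordinary factors to $D(z)$.

For fixed $z\in I$, $D_0(z)$ is a sum of $N$ independent nonnegative terms. By (4.13), its mean is at most $h(z)+o(1)$. A term with $|U_j|<v/2$ is $O(N^{-3/4})$. So, by (4.14), every term is at most $C_0\eta=\varepsilon/4$ for large $n$. The sum of the second moments of the terms is
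$$\tau^2=\int_{|y|\le y_\eta}\frac{f_z(y)^2}{N\phi(y)}\,dy\le O(N^{-3/4})+\frac{2C_0^2}{v^2}\int_{v/2}^{y_\eta}\frac{dy}{N\phi(y)}=O(v^{-2}),$$
since the last integral is at most $2A(y_\eta)=2\eta$. Bennett's inequality [3] gives
$$\mathbb P\{D_0(z)>\mathbb ED_0(z)+\varepsilon\}\le(4e\tau^2/\varepsilon^2)^4=O(v^{-8}).$$

For $z\in I$ and $|y|\le y_\eta$, we have $|\partial_z\log f_z(y)|=O(v)$. Also, $h$ has Lipschitz constant $O(1/v)$. A union bound over a grid of mesh $v^{-2}$, which has $O(v^3)$ points, therefore shows that with probability $1-O(v^{-5})$,
$$D_0(z)\le h(z)+2\varepsilon\qquad\text{for all }z\in I. \tag{4.15}$$

**Step 3. The exceptional factor.** Let $a=(1-\theta)/\kappa$. Let $\mathcal G$ be the event that (4.15) holds, at most one factor is exceptional, and $\max_jU_j\le y_a$. By (4.12), two or more exceptional factors occur with probability $O(v^{-4})$. Hence
$$\mathbb P(\mathcal G^c)\le\frac{\kappa+o(1)}{(1-\theta)v^2}. \tag{4.16}$$

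The contribution of $U_j$ to $D(z)$ can be written as
$$\frac1N\int\frac{\phi\big((z-cU_j)/\sigma(c)\big)}{\sigma(c)\phi(z)}\,\Pi(dc).$$
For a negative exceptional factor, $z-cU_j\ge|z|$ on $I$ when $n$ is large, so this contribution is $O(1/N)$. On $\mathcal G$, a positive exceptional factor contributes at most $(1-\theta)\{x-h(z)\}+o(1)$, by (4.13). Thus on $\mathcal G$, for large $n$ and all $z\in I$,
$$D(z)\le x-\theta\{x-h(z)\}+3\varepsilon\le x-\varepsilon. \tag{4.17}$$

**Step 4. Rejections on $\mathcal G$.** Since $c_-z_2/v\to c_-\sqrt e>1$,
$$\mathbb P\big(\max_iX_i>z_2,\ \mathcal G\big)\le n\int_{z_2}^\infty\phi(z)\int_{-\infty}^{v+1}f_z(y)\,dy\,dz\le(\log n)\,\Phi(v+1-c_-z_2)=o(v^{-2}).$$

Now condition on a value of $U$ in $\mathcal G$. The number of indices with $X_i\le z_2$ and $P_i\le k\alpha/n$ is zero if $k<\log n$. For the other $k\le n$ it is binomial, with mean at most $(1-\alpha\varepsilon)k$ by (4.17). By Chernoff's bound, the probability that it reaches $k$ for some $k$ is at most
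$$\sum_{k\ge\log n}e^{-\alpha^2\varepsilon^2k/2}=o(v^{-2}).$$
So $\mathbb P(\text{BH rejects},\,\mathcal G)=o(v^{-2})$. Combining this with (4.16) and letting $\theta\to0$ proves (4.11). ∎

## 5 Other Testing Problems and Procedures

### 5.1 Two-Sided Tests

The constant is the same for two-sided alternatives.

**Theorem 5.1.** *Theorems 3.1, 4.1, 4.2 and 4.3 remain valid for the $p$-values $P_i=2\bar\Phi(|X_i|)$, with $m(\Sigma_n)$ replaced by $\mathbb E\max_i|X_i|$.*

**Proof of Theorem 5.1.** Form $W_\beta$, $K$ and $p$ from the $2n$ unit vectors $\pm a_i$. Then
$$W_\beta=\frac1n\sum_ie^{-\beta^2/2}\cosh(\beta X_i).$$
Each summand is a nonincreasing function of $P_i$ with mean one. So (3.2) again gives $FWER_{BH}\ge p$. The proofs of Theorems 3.1 and 4.2 bound $p$ from below and make no other use of the procedure, so they apply unchanged.

For Theorem 4.3, use the same model. Given $U$, the density of $|X_i|$ at $z\ge0$ is $2\phi(z)\cdot\{D(z)+D(-z)\}/2$, and $D(-z)$ is $D(z)$ computed from $-U$. Redefine $\mathcal G$ by requiring (4.15) for both $U$ and $-U$, at most one exceptional factor, and $\max_j|U_j|\le y_{2a}$. Since $2N\bar\Phi(y_{2a})\sim1/(av^2)$, the bound (4.16) is unchanged.

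The exceptional factor contributes at most $2(1-\theta)\{x-h(z)\}+o(1)$ to one of $D(z)$ and $D(-z)$, and $o(1)$ to the other. Hence their average satisfies (4.17) on $[0,z_2]$. Step 4 then applies with $|X_i|$ in place of $X_i$.

Theorem 4.1 follows as before, because $\mathbb E\max_i|X_i|\le\sqrt{2\log(2n)}$. ∎

### 5.2 Arbitrary Configurations of True and False Nulls

We return to one-sided tests and let $n_0$ be the number of true nulls.

**Corollary 5.1.** *Suppose that $n_0/n\to\pi_0>0$. For any means of the false nulls and any correlation matrices,*
$$\liminf_{n\to\infty}\,(\log n)\,FWER_{BH}(n,\alpha,\Sigma_n)\ge e\log\frac1{1-\pi_0\alpha}.$$
*If the mean square correlation among the true nulls is bounded away from zero, then so is the FWER.*

**Proof of Corollary 5.1.** If the $k$th smallest true-null $p$-value is at most $k\alpha/n$, then $P_{(k)}\le k\alpha/n$, and BH rejects that null. So the FWER is at least that of BH applied to the true nulls alone at level $\alpha n_0/n$. This level eventually exceeds any $\alpha'<\pi_0\alpha$. Apply Theorems 4.1 and 3.2 at level $\alpha'$. For the first assertion, let $\alpha'\uparrow\pi_0\alpha$. ∎

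The order $1/\log n$ cannot be improved for any $\pi_0$. To see this, take the matrices of Theorem 4.3 and give the false nulls positive means so small that the law of $X$ is within $1/n$ of its global-null law in total variation.

### 5.3 Other Stepwise Procedures

A step-up or step-down procedure whose $k$th cutoff is at most $k\alpha/n$ for every $k$ can reject only when BH does. Theorem 4.3 therefore has the following consequence.

**Corollary 5.2.** *There are correlation matrices $\Sigma_n$, with nonnegative entries and eigenvalues bounded away from zero, such that under the global null*
$$FWER_T(n,\alpha,\Sigma_n)=O(1/\log n)$$
*uniformly over all such procedures $T$.*

## 6 Concluding Remarks

The positive limit of the BH error rate under equicorrelation is a special case of a general fact: the error rate stays positive whenever the root mean square correlation does. Weak dependence can make it vanish, and Theorem 4.1 gives the fastest possible decay. At $\alpha=0.05$, the smallest FWER is asymptotically about $0.139/\log n$. By comparison, the Bonferroni FWER equals $\alpha/n$ for perfectly correlated normal statistics, and the BH error rate itself can equal $\alpha/n$ without joint normality.

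Several questions remain. In the presence of false nulls, our bounds concern the FWER. They do not determine the smallest FDR, and we do not claim that the constant in Corollary 5.1 is sharp for $\pi_0<1$. It would also be useful to have a necessary and sufficient condition on $\Sigma_n$ for a zero limit. Finally, the proofs rely on Gaussian integration by parts and on Ehrhard's inequality, so statistics with estimated variances will require further ideas.

## References

[1] Y. Benjamini and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57, 289–300.

[2] Y. Benjamini and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

[3] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

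[4] S. Clarke and P. Hall (2009). Robustness of multiple testing procedures against dependence. *Ann. Statist.* 37, 332–358.

[5] B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

[6] M. Dey (2022). On asymptotic behaviors of stepwise multiple testing procedures. arXiv preprint, December 2022.

[7] M. Dey and S. K. Bhandari (2021). FWER goes to zero for correlated normal. arXiv:2110.05070.

[8] E. Dobriban (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[9] B. Efron (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* 105, 1042–1055.

[10] A. Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

[11] H. Finner, T. Dickhaus and M. Roters (2007). Dependency and false discovery rate: asymptotics. *Ann. Statist.* 35, 1432–1455.

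[12] L. Lei (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

[13] C. Lyu and R. Wang (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

[14] D. Panchenko (2013). *The Sherrington–Kirkpatrick Model.* Springer.

[15] G. Paouris and P. Valettas (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 1441–1454.

[16] S. K. Sarkar (1998). Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *Ann. Statist.* 26, 494–504.

[17] R. J. Simes (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73, 751–754.

[18] Z. Wei (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

[19] X. Zhang (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.
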